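\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\xrightarrow{D}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\DD}{\mathbb D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\eb}{\bar\epsilon_n}

\title{A Sharp Tail Condition for the Central Limit Theorem of Spiked
Eigenvectors, and a L\'evy Law below Tail Index $7/2$}
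\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projection of a sample spiked eigenvector on its population
eigenspace in the generalized spiked covariance model. Pu, Zhang, Hu and Bai
considered its central limit theorem under the condition
$\tau^4P(|x|>\tau)\to0$ on the entries. We show that it is enough to assume
$\tau^4P(\tau<|x|\le\tau+\sqrt\tau)\to0$. The population eigenvectors are
arbitrary, and the spikes may be multiple or divergent. In the rank-one model
with identity bulk, the new condition is also necessary among laws with a
finite moment of order $10/3$. For power tails of index $\alpha$ it means
$\alpha>7/2$. For $3<\alpha<7/2$ we prove, in the same rank-one model, that the
fluctuation has order $n^{3-\alpha}$ and follows a one-sided L\'evy law with an
explicit scale. At $\alpha=7/2$ the limit is the difference of independent
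Gaussian and L\'evy variables.
\end{abstract}

\section{Introduction}

Principal component analysis uses sample eigenvectors in place of population
eigenvectors. When the dimension is comparable to the sample size, the two stay
at a positive angle, and inference requires the distribution of that angle.

Let $X=(x_{ij})$ be a $p\times n$ matrix of independent copies of a real
variable $x$ with $Ex=0$ and $Ex^2=1$, whose law does not depend on $n$. For a
deterministic $p\times p$ matrix $T$, put
\begin{equation}
 B=\frac1nTXX^*T^*,\qquad \Sigma=TT^*.
\end{equation}
In the spiked model of Johnstone \cite{J}, finitely many eigenvalues of $\Sigma$
are separated from the others. The phase transition of the corresponding sample
eigenvalues was found in \cite{BBP,BaS}. Central limit theorems (CLTs) for them
were obtained in increasing generality by Paul \cite{P}, Bai and Yao \cite{BY},
Jiang and Bai \cite{JB}, and Zhang, Zheng, Pan and Zhong \cite{ZZPZ}.

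For eigenvectors, Paul \cite{P} treated Gaussian data. Bao, Ding, Wang and Wang
\cite{BDWW} found the fluctuations of the projections on arbitrary directions,
for an identity bulk and entries with all moments. Yin and Zhou \cite{YZ}
treated a general bulk under a finite fourth moment. The weakest hypothesis on
$x$ that we know of in this problem is that of Pu, Zhang, Hu and Bai
\cite[Theorem 2.2]{PZHB}. They consider the projection on the population
eigenspace and assume
\begin{equation}\label{old}
 \lim_{\tau\to\infty}\tau^4P(|x|>\tau)=0,
\end{equation}
together with a condition linking the truncated kurtosis to the singular vectors
of $T$.

Condition \eqref{old} says that $X$ has no entry of order $\sqrt n$. Such
entries create outliers of their own \cite{BBPo,ABP}, and for tail index
$\alpha<4$ these outliers occupy the top of the spectrum; see \cite{D} for
deformed Wigner matrices. We show that the eigenvector of a spike can still be
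found among them, and we determine when they disturb its CLT. The contributions
are the following.
\begin{itemize}
\item In the generalized spiked model, \eqref{old} is replaced by the local
condition \eqref{window} below, and the kurtosis condition is removed. We obtain
the joint limit law of the individual eigenvalues and projections of a multiple
spike, with a normalization that is nondegenerate for divergent spikes
(Theorem~\ref{main}).
\item In the rank-one model with identity bulk, \eqref{window} is necessary and
sufficient among laws with $E|x|^{10/3}<\infty$ (Theorem~\ref{iff}).
\item In that model we find the limit laws that replace the CLT for power tails
with $3<\alpha\le7/2$ (Theorem~\ref{levy}).
\end{itemize}

We use the setting of \cite{PZHB}. Write $T=V\diag(D_1,D_2)U^*$, with orthogonal
$U=(U_1,U_2)$ and $V=(V_1,V_2)$ and diagonal $D_1,D_2$. The $M\times M$ matrix
$D_1^2$ contains the spikes $d_1^2,\dots,d_K^2>0$, with multiplicities
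$m_1,\dots,m_K$. The spikes may depend on $n$. The columns belonging to $d_k^2$
form $U_{1k}$ and $V_{1k}$. Let $\Gamma=U_2D_2^2U_2^*$, let $H_n$ be its
empirical spectral distribution, and put $c_n=p/n$ and
\[
 \psi_n(y)=y\Big(1+c_n\int\frac{t}{y-t}\,dH_n(t)\Big),\qquad
 \nu_n(y)=\frac{y\psi_n'(y)}{\psi_n(y)} .
\]
One index $k$ is fixed throughout.

\begin{assumption}\label{A1}
\begin{equation}\label{window}
 \lim_{\tau\to\infty}\tau^4P\big(\tau<|x|\le\tau+\sqrt\tau\big)=0 .
\end{equation}
\end{assumption}

\begin{remark}
Clearly \eqref{old} implies \eqref{window}. Covering $(\tau,2\tau]$ by
$\lceil\sqrt\tau\rceil$ windows shows that \eqref{window} implies
$P(|x|>\tau)=o(\tau^{-7/2})$, and hence $E|x|^{10/3}<\infty$.

The heuristic behind the window length is as follows. An outlier created by a
large entry is coupled to the spike with strength $n^{-1/2}$. At spectral
distance $\Delta$ it takes away a fraction $1/(n\Delta^2)$ of the eigenvector.
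This is visible in the CLT when $\Delta$ is of order $n^{-1/4}$, which confines
the entry to a window of length $n^{1/4}$ at height $\sqrt n$.
\end{remark}

\begin{assumption}\label{A2}
The integers $K,m_1,\dots,m_K$ are fixed, $\|\Gamma\|$ is bounded, and $H_n$
converges weakly to some $H\ne\delta_0$.
\end{assumption}

\begin{assumption}\label{A3}
$c_n\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A4}
$d_k^2\to d_*^2\in(0,\infty]$. The quantities
$\operatorname{dist}(d_k^2,\operatorname{spec}\Gamma)$, $\psi_n'(d_k^2)$ and
$\min_{k'\ne k}|d_k^2/d_{k'}^2-1|$ are bounded below by a positive constant.
\end{assumption}

Section~\ref{results} states the results. Section~\ref{inference} gives a test,
and Section~\ref{examples} works out examples. The proofs are in
Section~\ref{proofs}, and Section~\ref{conclusion} concludes.

The star denotes transposition, without conjugation even for complex matrices.
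We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_q$ for the entrywise $\ell^q$ norm. Constants $C$
may change from line to line. The relation $a_n\prec b_n$ means
$a_n\le C_\varepsilon n^\varepsilon b_n$ for every $\varepsilon>0$. The letters
$Z,Z_1,Z_2$ denote independent standard normal variables.

\section{Main results}\label{results}

Put $\psi_{nk}=\psi_n(d_k^2)$, $\nu_{nk}=\nu_n(d_k^2)$ and
$\zeta_n=1/\psi_{nk}$. Since $t/(y-t)\ge-t^2/(y-t)^2$, we have
$\psi_n(y)/y\ge\psi_n'(y)$. Hence $\zeta_n\to\zeta_*\in[0,\infty)$. Let
$\underline F_n$ be the companion Mar\v cenko--Pastur law with parameters
$(c_n,H_n)$, which approximates the spectral distribution of
$n^{-1}X^*\Gamma X$. Define
\[
 g_n(\zeta)=\int\frac{d\underline F_n(t)}{1-\zeta t},\qquad
 \theta_n(\zeta)=\zeta g_n(\zeta).
\]
The Mar\v cenko--Pastur equation reads $1/\zeta=\psi_n(1/\theta_n(\zeta))$. By
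\cite{SC}, if $y>0$ lies outside the support of $H_n$ and $\psi_n'(y)>0$, then
$\psi_n(y)$ lies outside the support of $\underline F_n$ and
$\theta_n(1/\psi_n(y))=1/y$. In particular $\psi_{nk}=d_k^2g_n(\zeta_n)$ and
$\nu_{nk}=g_n(\zeta_n)/\theta_n'(\zeta_n)$.

With the derivatives of $\theta_n$ evaluated at $\zeta_n$, let
\[
 \phi_{n1}(t)=\frac1{\theta_n'\,(1-\zeta_nt)},\qquad
 \phi_{n2}(t)=\frac{\theta_n''}{\theta_n'^3\,(1-\zeta_nt)}
 -\frac{t}{\theta_n'^2\,(1-\zeta_nt)^2},\qquad
 a_{nr}=\int\phi_{nr}\,d\underline F_n .
\]
Limits are denoted by dropping the index $n$. Put
$v_{rs}=\Cov_{\underline F}(\phi_r,\phi_s)$. Then $v_{22}>0$, because $\phi_2$
is a nonconstant rational function and $\underline F$ has a continuous part. Let
$W_1,W_2$ be jointly Gaussian, centered, symmetric $m_k\times m_k$ matrices with
\[
 \Cov\big((W_r)_{ij},(W_s)_{i'j'}\big)
 =v_{rs}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
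\]
Finally, define
\[
 \Xi_n=\sqrt n\,\big(d_k^{-2}V_{1k}^*BV_{1k}-I\big),\qquad
 \hat d^2=m_k^{-1}\tr V_{1k}^*BV_{1k}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold. With probability tending to one, $B$
has exactly $m_k$ eigenvalues $l_1\ge\dots\ge l_{m_k}$ with
$|l_i/\psi_{nk}-1|\le n^{-1/4}$. Let $f_i$ be corresponding orthonormal
eigenvectors, and put
\[
 \gamma_i=\sqrt n\,(l_i/\psi_{nk}-1),\qquad
 \omega_i=\sqrt n\,d_k^2\,(\|V_1^*f_i\|^2-\nu_{nk}).
\]
Then $\|V_{1k}^*f_i\|^2=\|V_1^*f_i\|^2+o_P(n^{-1/2})$, and the following hold.
\begin{enumerate}
\item[(a)] There are random matrices $(W_{n1},W_{n2})\dto(W_1,W_2)$ and a random
orthonormal basis $\mathbf o_1,\dots,\mathbf o_{m_k}$ of $\mathbb R^{m_k}$ such
that
\[
 (a_{n1}\Xi_n+W_{n1})\mathbf o_i=\gamma_i\mathbf o_i+o_P(1),\qquad
 \omega_i=\mathbf o_i^*(a_{n2}\Xi_n+W_{n2})\mathbf o_i+o_P(1).
\]
\item[(b)] With no further condition on $U$ or $x$,
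\[
 \sqrt n\,d_k^2\Big(\frac1{m_k}\sum_{i=1}^{m_k}\|V_1^*f_i\|^2
 -\nu_n(\hat d^2)\Big)\dto\cN\Big(0,\frac{2v_{22}}{m_k}\Big).
\]
\item[(c)] If $\Xi_n\dto\Xi$, then $(\Xi_n,W_{n1},W_{n2})\dto(\Xi,W_1,W_2)$ with
$\Xi$ independent of $(W_1,W_2)$. Suppose also that $a_1\Xi+W_1$ has almost
surely simple eigenvalues $\lambda_1>\dots>\lambda_{m_k}$, with unit
eigenvectors $\mathbf u_i$. This is automatic if $d_*<\infty$ or $m_k=1$. Then
\[
 (\gamma_i,\omega_i)_{i\le m_k}\dto
 \big(\lambda_i,\ \mathbf u_i^*(a_2\Xi+W_2)\mathbf u_i\big)_{i\le m_k}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The eigenvalues are selected by location. Under \eqref{window} a growing number
of other outliers may lie above them, so selection by rank is not available. The
matrix $\Xi_n$ is a normalized sum of $n$ independent $m_k\times m_k$ matrices.
It carries all the dependence on the law of $x$ and on $U$. It need not be
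tight, which is the reason for the centering in (b).
\end{remark}

\begin{remark}\label{compare}
Expanding the square gives
$\int\phi_2^2\,d\underline F=\theta'''/(6\theta'^4)$. Suppose that the spike is
simple and bounded, that $Ex^4<\infty$, and that
$(Ex^4-3)\|U_{1k}\|_4^4\to\kappa_x$. Then $\Xi\sim\cN(0,2+\kappa_x)$. By (c), the
limiting variance of $\sqrt n(\|V_{1k}^*f_1\|^2-\nu_{nk})$ is
\[
 \frac{\theta'''}{3d_*^4\theta'^4}+\kappa_x\big(d_*^2\nu'(d_*^2)\big)^2 .
\]
The first term is the one in \cite{PZHB}. The second agrees with
\cite{BDWW,YZ}. The formula in \cite{PZHB} has $\kappa_x\nu^2(1-\nu)^2$ in its
place, which omits the effect of the fluctuation of $l_1$. For a multiple spike,
(c) shows that an individual projection is a nonlinear function of
$(\Xi,W_1,W_2)$. It is the average over the cluster that is linear.
\end{remark}

For the next two theorems we specialize to the following model.

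\medskip\noindent\textbf{Model J.} Here $M=1$, $D_2=I$, Assumption~\ref{A3}
holds, and $d_1^2=d^2>1+\sqrt c$ is fixed. The unit vectors $u=U_1$ and $v=V_1$
are arbitrary. Put $\rho=1/(d^2-1)$ and $\nu=(1-c\rho^2)/(1+c\rho)$, and let
\[
 \cO_n=\max\{\langle v,f\rangle^2:\ \|f\|=1,\ Bf=lf\text{ for some }l\ge1\},
\]
with $\max\emptyset=0$. Put $\sigma^2=2v_{22}/d^4$. From Remark~\ref{compare}
and the relation $\zeta=\theta(1-\theta)/(1-(1-c)\theta)$ one finds
\begin{equation}\label{sigma}
 \sigma^2=\frac{2cd^4\{(d^2-1+c)^2+cd^4\}}{(d^2-1+c)^4\{(d^2-1)^2-c\}}
 -\frac{2c^2d^4(d^4-1+c)^2}{(d^2-1)^4(d^2-1+c)^4}.
\end{equation}

\begin{theorem}\label{iff}
In Model J, suppose $E|x|^{10/3}<\infty$. Then
\begin{equation}\label{clt}
 \sqrt n\,\big(\cO_n-\nu_n(v^*Bv)\big)\dto\cN(0,\sigma^2)
\end{equation}
holds if and only if \eqref{window} holds.
\end{theorem}

Let $\mathbf i$ be uniform on $\{1,\dots,p\}$ and let $\mathbf x$ be a column of
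$X$. Taking $\mathbf i,\mathbf x,Z$ independent, set
\[
 \xi_n^\pm=\sqrt{n/\rho}\;u_{\mathbf i}\pm u^*\mathbf x+\sqrt{\rho/\nu}\,Z .
\]

\begin{theorem}\label{levy}
In Model J, suppose that outside a bounded interval $x$ has a density $h$ with
$h(t)\sim h_0|t|^{-1-\alpha}$ as $|t|\to\infty$, where $h_0>0$ and
$3<\alpha\le7/2$. Let
\[
 \Lambda_n=\frac\pi2\,c^2h_0^2\,\nu d^2\rho^{\alpha+1}
 \big(E|\xi_n^+|+E|\xi_n^-|\big)^2 ,
\]
which is bounded away from $0$ and $\infty$. Along any subsequence on which
$\Lambda_n\to\Lambda$,
\[
 n^{\alpha-3}\big(\cO_n-\nu_n(v^*Bv)\big)\dto
 \begin{cases}
 -\Lambda/Z_2^2, & 3<\alpha<7/2,\\
 \sigma Z_1-\Lambda/Z_2^2, & \alpha=7/2 .
 \end{cases}
\]
\end{theorem}

The variable $\Lambda/Z_2^2$ has the L\'evy law, with Laplace transform
$e^{-\sqrt{2\Lambda t}}$.

\section{Statistical inference}\label{inference}

Tests for principal directions based on a projection and a plug-in centering
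appear in \cite{BDWW,PZHB,YZ}. In Model J, consider the hypothesis $v=\pm v_0$.
Compute $\cO_n$ with $v_0$ in place of $v$. Let $\hat\sigma^2$ be \eqref{sigma}
with $(d^2,c)$ replaced by $(v_0^*Bv_0,c_n)$, and put
\[
 \mathcal T_n=\sqrt n\,\big(\cO_n-\nu_n(v_0^*Bv_0)\big)/\hat\sigma .
\]
This statistic involves neither $u$ nor an estimate of the kurtosis.

\begin{corollary}
Under the null hypothesis, $\mathcal T_n\dto\cN(0,1)$ if \eqref{window} holds.
For the laws of Theorem~\ref{levy} with $\alpha<7/2$, we have
$\mathcal T_n\pto-\infty$.
\end{corollary}

This follows from Theorems \ref{iff} and \ref{levy}, since $v^*Bv\pto d^2$.

\section{Examples}\label{examples}

\emph{Case I: Student entries.} A standardized $t$ law with $\alpha$ degrees of
freedom satisfies \eqref{old} exactly when $\alpha>4$. It satisfies
\eqref{window} exactly when $\alpha>7/2$. Theorem~\ref{levy} covers
$3<\alpha\le7/2$.

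\emph{Case II: a flat direction.} In Model J let $|u_t|=p^{-1/2}$ for all $t$,
and let $E|x|^3<\infty$. The diagonal terms of $(u^*\mathbf x)^2-1$ contribute
$n^{-1/2}p^{-1}\sum_{ij}(x_{ij}^2-1)=O_P(n^{-1/6})$ to $\Xi_n$, by the von
Bahr--Esseen inequality. The off-diagonal part has variance $2-2/p$, and its
third absolute moment is bounded by Lemma~\ref{quad}. So $\Xi_n\dto\cN(0,2)$. For
Student entries, $\cO_n-\nu_n(d^2)$ therefore has a Gaussian limit for
$\alpha>7/2$ and a negative L\'evy limit for $3<\alpha<7/2$, after scaling.

\emph{Case III: a coordinate direction.} If $u$ is the first coordinate vector,
then $v^*Bv=d^2n^{-1}\sum_jx_{1j}^2$. For Student entries with $\alpha<4$ this has
$\alpha/2$-stable fluctuations of order $n^{2/\alpha-1}$. Compare this order with
$n^{3-\alpha}$. After scaling, $\cO_n-\nu_n(d^2)$ has an $\alpha/2$-stable limit
for $2+\sqrt2<\alpha<4$ and a negative L\'evy limit for $3<\alpha<2+\sqrt2$.

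\emph{Case IV: a lacunary law.} Standardize the law with masses proportional to
$2^{-4m}$ at $\pm2^m$, $m\ge1$. Its tail is $O(\tau^{-4})$, but \eqref{window}
fails, and so does \eqref{clt}. Thus \eqref{old} cannot simply be relaxed to a
weaker power bound on the tail.

\section{Proofs of the main results}\label{proofs}

We use three results from the literature. In the first two, $X$ is Gaussian and
Assumptions \ref{A2} and \ref{A3} hold.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.1]{BS98}. Suppose $[a,b]\subset(0,\infty)$ lies in an
open interval outside the support of $\underline F_n$ for all large $n$. Then,
with probability tending to one, $n^{-1}X^*\Gamma X$ has no eigenvalue in
$[a,b]$.
\item[(F2)] \cite[Lemma 1.1]{BS04}. Uniformly on compact subsets of
$\mathbb C\setminus\mathbb R$,
$n^{-1}\tr(I-\zeta n^{-1}X^*\Gamma X)^{-1}-g_n(\zeta)=O_P(1/n)$.
\item[(F3)] \cite[Section 2.2]{BvH}. Let $\mathcal X$ be a sum of independent,
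centered, real symmetric $m\times m$ matrices, each of norm at most $R_0$. Put
$\sigma_0^2=\|E\mathcal X^2\|$, and $\sigma_*^2=\sup E|e^*\mathcal Xe'|^2$ over
unit vectors $e,e'$. With probability at least $1-me^{-t}$, the spectrum of
$\mathcal X$ is within Hausdorff distance
$C(\sigma_*t^{1/2}+R_0^{1/3}\sigma_0^{2/3}t^{2/3}+R_0t)$ of that of a centered
Gaussian matrix with the same covariance.
\end{itemize}

\subsection{Truncation}

We separate the large entries by Bernoulli labels, as in \cite{Ag}. Each of them
is then treated as a perturbation of finite rank, a viewpoint that goes back to
\cite{BBPo}.

Fix $\beta\in(3,4)$ with $E|x|^\beta<\infty$. Fix $\delta>0$ so small that
\[
 \tau_n=n^{1/2-\delta}\quad\text{and}\quad N=n^2\tau_n^{-\beta}
 \quad\text{satisfy}\quad N\le n^{1/2-\delta}.
\]
For Theorems \ref{main} and \ref{iff} we take $\beta=10/3$ and $\delta=1/200$, so
that $N=n^{7/20}$.

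A \emph{site} is a pair $a=(i,j)$. Write
$x_a=(1-\chi_a)x_a^{\rm s}+\chi_ax_a^{\rm l}$, with all variables on the right
independent. Here $\chi_a$ is Bernoulli with mean $P(|x|>\tau_n)$, while
$x_a^{\rm s}$ and $x_a^{\rm l}$ have the law of $x$ conditioned on $|x|\le\tau_n$
and on $|x|>\tau_n$. Put
\[
 Y=n^{-1/2}(x_a^{\rm s}),\qquad s_a=n^{-1/2}(x_a^{\rm l}-x_a^{\rm s}),\qquad
 L=(\chi_as_a),\qquad \tilde Y=Y+L=n^{-1/2}X .
\]
If $P(|x|>\tau_n)=0$, then $L=0$. Markov's inequality gives
\begin{equation}\label{rare}
 E\big[\chi_a(1+s_a^2)\mid Y\big]\le CN/n^2 .
\end{equation}
As $N=o(\sqrt n)$, with probability tending to one the nonzero entries of $L$
lie in distinct rows and columns.

Let $x^\circ_a$ be $x_a^{\rm s}$ centered and standardized, and let
$Y^\circ=n^{-1/2}(x_a^\circ)$. We have $|Ex^{\rm s}_a|\le C\tau_n^{1-\beta}$ and
$|\Var x^{\rm s}_a-1|\le C\tau_n^{2-\beta}$. Hence
\begin{equation}\label{center}
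 \|Y-Y^\circ\|\le C(N/n)(1+\|Y^\circ\|).
\end{equation}
Also $E|x_a^\circ|^3\le C$ and $|x_a^\circ|\le C\tau_n$. We set
\[
 \kappa=3+E(x_a^\circ)^4\le C\tau_n^{4-\beta}\le CN,\qquad
 \epsilon_n=\sqrt{\kappa/n},\qquad \eb=n^{\delta/4}\epsilon_n=o(n^{-1/4}).
\]

\subsection{Resolvent identities}

For a real $p\times n$ matrix $Y$, define $S=U_1^*YY^*U_1$ and the following
functions of $\zeta$:
\begin{gather*}
 G=(I-\zeta Y^*\Gamma Y)^{-1},\qquad
 A=\zeta\Gamma+\zeta^2\Gamma YGY^*\Gamma,\qquad
 b=GY^*U_1,\qquad r=\zeta\Gamma Yb,\\
 w=U_1+r,\qquad Q=U_1^*Yb,\qquad
 \Phi=\begin{pmatrix}w\\b\end{pmatrix},\qquad
 R=\begin{pmatrix}A&\zeta\Gamma YG\\ \zeta GY^*\Gamma&G\end{pmatrix}.
\end{gather*}
A prime on these functions is a derivative in $\zeta$; for instance
$Q'=b^*Y^*\Gamma Yb$. A tilde means that $Y$ is replaced by $\tilde Y$.

For $\eta\in\mathbb C^M$ and $\mathsf p=(\mathsf p_1;\mathsf p_2)$, substitution
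shows that the system
\[
 \Psi_1=U_1\eta+\zeta\Gamma(Y\Psi_2+\mathsf p_1),\qquad
 \Psi_2=Y^*\Psi_1+\mathsf p_2
\]
has the unique solution $\Psi=\Phi\eta+R\mathsf p$. This solution satisfies
$U_1^*(Y\Psi_2+\mathsf p_1)=Q\eta+\Phi^*\mathsf p$. Let
$\cL=\big(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\big)$. Taking
$\mathsf p=\cL\Psi$, we see that
\begin{equation}\label{system}
 \Psi_1=U_1\eta+\zeta\Gamma\tilde Y\Psi_2,\qquad\Psi_2=\tilde Y^*\Psi_1
\end{equation}
is equivalent to the first equation below, and implies the second:
\begin{equation}\label{dyson}
 \Psi=\Phi\eta+R\cL\Psi,\qquad U_1^*\tilde Y\Psi_2=Q\eta+\Phi^*\cL\Psi .
\end{equation}
In particular, where $G$ exists, $\tilde G$ exists if and only if $I-R\cL$ is
invertible. In that case $\tilde Q=Q+\Phi^*\cL\tilde\Phi$.

Suppose $Bf=lf$ with $l=1/\zeta>0$. Then $\eta=D_1V_1^*f$, $\Psi_1=T^*f$ and
$\Psi_2=\tilde Y^*T^*f$ solve \eqref{system}, and
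\begin{equation}\label{eig0}
 D_1^{-2}\eta=\zeta U_1^*\tilde Y\Psi_2,\qquad
 V_2^*f=\zeta D_2U_2^*\tilde Y\Psi_2 .
\end{equation}
If $\tilde G(\zeta)$ exists, then $\Psi_2=\tilde b\eta$, and $f\mapsto\eta$ is a
bijection from the eigenspace onto the kernel of
$\zeta\tilde Q(\zeta)-D_1^{-2}$. For two such eigenvectors,
\begin{equation}\label{eig}
 \langle V_2^*f_1,V_2^*f_2\rangle=\zeta_1\zeta_2\,\eta_1^*
 \frac{\tilde Q(\zeta_1)-\tilde Q(\zeta_2)}{\zeta_1-\zeta_2}\eta_2 ,
\end{equation}
where the quotient means $\tilde Q'$ if $\zeta_1=\zeta_2$.

Let $n^{-1/2}\mathbf x_j$ be the $j$th column of $Y$. A superscript $(j)$ means
that this column is set to zero. Put $z_j=w^{(j)*}\mathbf x_j$. The
Sherman--Morrison formula gives
\begin{equation}\label{rankone}
\begin{gathered}
 G_{jj}=(1-n^{-1}\mathbf x_j^*A^{(j)}\mathbf x_j)^{-1},\qquad
 b_j=n^{-1/2}G_{jj}z_j^*,\qquad Q-Q^{(j)}=n^{-1}G_{jj}z_jz_j^*,\\
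 r-r^{(j)}=n^{-1}G_{jj}A^{(j)}\mathbf x_jz_j^*,\qquad
 A-A^{(j)}=n^{-1}G_{jj}A^{(j)}\mathbf x_j\mathbf x_j^*A^{(j)} .
\end{gathered}
\end{equation}

\begin{lemma}\label{gap}
There is $r_0>0$ such that, on $\DD=\{|\zeta-\zeta_*|\le4r_0\}$, the functions
$g_n$ are analytic and uniformly bounded, and the event
$\mathcal E_n=\{\|Y\|+\sup_\DD\|G\|\le C\}$ has probability tending to one. The
same holds for $Y^\circ$ and for a Gaussian matrix. Moreover
$\|Y^\circ\|\pto1+\sqrt c$. Replacing $Y$ by $Y^\circ$ changes $Q,S,\Phi,R$ by
$o_P(n^{-1/2})$ in norm, uniformly on $\DD$.
\end{lemma}

\begin{proof}
If $d_*<\infty$, Assumption~\ref{A4} and \cite{SC} give a fixed neighborhood of
$1/\zeta_*$ outside the support of $\underline F_n$, and (F1) settles the
Gaussian case. If $d_*=\infty$, then $\zeta_*=0$ and a bound on the norm
suffices. Now apply (F3) to the symmetric dilations of $\Gamma^{1/2}Y^\circ$ and
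$Y^\circ$. Here $\sigma_0\le C$, $\sigma_*\le Cn^{-1/2}$ and
$R_0\le Cn^{-\delta}$, and we take $t=2\log(p+n)$. The resulting distance tends
to zero. Finally use \eqref{center} and the resolvent identity.
\end{proof}

Let $\cI=[\zeta_*-r_0,\zeta_*+r_0]$. The next lemma is a version of Carleman's
continuation formula. It allows us to prove all moment bounds away from the real
axis.

\begin{lemma}\label{carleman}
For each $\varepsilon>0$ there are a pair $\mathcal C$ of conjugate segments in
$\DD\setminus\mathbb R$, independent of $n$, and deterministic kernels $k_m$ with
the following properties. They satisfy $|k_m|\le C_\varepsilon n^\varepsilon$ and
$k_m(\zeta_0,\bar\zeta)=\overline{k_m(\zeta_0,\zeta)}$. For every $F$ analytic on
$\DD$ with values in a normed space, every $\zeta_0\in\cI$ and $m\le2$,
\[
 F^{(m)}(\zeta_0)=\int_{\mathcal C}k_m(\zeta_0,\zeta)F(\zeta)\,|d\zeta|
 +O\big(n^{-2}\sup\nolimits_\DD\|F\|\big).
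\]
\end{lemma}

\begin{proof}
On the rectangle with corners $\zeta_*\pm2r_0\pm\ii\eta_0$, where
$\eta_0\le r_0/2$, Cauchy's formula gives
\[
 F(\zeta_0)=\frac1{2\pi\ii}\oint
 \frac{n^{-4(\zeta-\zeta_0)^2/r_0^2}}{\zeta-\zeta_0}F(\zeta)\,d\zeta .
\]
The numerator has modulus at most $n^{-3}$ on the vertical sides and at most
$n^{4\eta_0^2/r_0^2}$ on the horizontal sides. Differentiation in $\zeta_0$ costs
powers of $\log n$. Take $\eta_0$ small.
\end{proof}

\subsection{The truncated matrix}

\begin{lemma}\label{quad}
Let $\mathbf x\in\mathbb R^p$ have independent coordinates, all distributed as
$x_a^\circ$ or all standard normal. Let $e,e'$ be complex unit vectors, and let
$A,\Pi$ be deterministic complex symmetric matrices with $\|A\|\le C$. Put
$\upsilon=n^{-1}(\mathbf x^*A\mathbf x-\tr A)$. Then
\begin{gather*}
 E|e^*\mathbf x|^3\le C,\qquad E|e^*\mathbf x|^4\le C\kappa,\qquad
 E\Big|\sum_{t\ne t'}\Pi_{tt'}x_tx_{t'}\Big|^3\le C\|\Pi\|_F^3,\\
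 E|\upsilon|^2(1+|e^*\mathbf x|^2)
 +|E\upsilon(e^*\mathbf x)(e'^*\mathbf x)|\le C\epsilon_n^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first line follows from the inequalities of Burkholder and Minkowski, applied
twice for the double sum. The formula for the covariance of two quadratic forms
bounds $E|\upsilon|^2$ and $E\upsilon(e^*\mathbf x)(e'^*\mathbf x)$.

For the remaining term, split $n\upsilon$ into its diagonal part
$\upsilon_1=\sum_t A_{tt}(x_t^2-1)$ and its off-diagonal part $\upsilon_2$. By
independence and $Ex_t^6\le Cn\kappa$,
\[
 E|\upsilon_1e^*\mathbf x|^2\le3E|\upsilon_1|^2
 +\sum_t|A_{tt}e_t|^2E(x_t^2-1)^2x_t^2\le Cn\kappa .
\]
Moreover,
\[
 \upsilon_2\,e^*\mathbf x
 =\sum_{t,t',s\text{ distinct}}A_{tt'}e_sx_tx_{t'}x_s
 +2\sum_{t\ne t'}A_{tt'}e_t(x_t^2-1)x_{t'}+2\sum_{t\ne t'}A_{tt'}e_tx_{t'} .
\]
By orthogonality, these three sums have second moments at most $Cn$, $C\kappa$
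and $C$.
\end{proof}

Call a matrix \emph{hybrid} if its columns are independent and each is
distributed as a column of $Y^\circ$ or as $\cN(0,n^{-1}I)$. Let $E_{\rm G}$
denote expectation when all columns are Gaussian.

\begin{lemma}\label{moments}
The following bounds hold uniformly over hybrid matrices, indices $j$,
deterministic unit vectors $e$, and $\zeta$ in a compact subset of
$\mathbb C\setminus\mathbb R$:
\begin{gather}
 E|G_{jj}-g_n|^2(1+\|z_j\|^2)+E|(1-n^{-1}\tr A)^{-1}-g_n|^2\prec\epsilon_n^2,
 \label{m1}\\
 E\|Q-g_nI\|^2+E\|e^*r\|^2+E|e^*Ae-E_{\rm G}e^*Ae|^2\le C\epsilon_n^2,
 \label{m2}\\
 E\|r\|_4^4+E\|b\|_4^4\le C\kappa^2/n.\label{m3}
\end{gather}
The bounds on $r$ also hold for $r^{(j)}$.
\end{lemma}

\begin{proof}
The function $(1+t)/|1-\zeta t|$ is bounded for $t\ge0$. So $G$,
$\Gamma^{1/2}YG$ and $A$ are bounded deterministically. Write
$A=\zeta\Gamma^{1/2}(I-\zeta\Gamma^{1/2}YY^*\Gamma^{1/2})^{-1}\Gamma^{1/2}$. This
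shows that the imaginary part of $(1-n^{-1}\tr A)/\zeta$ has modulus at least
$|\operatorname{Im}\zeta^{-1}|$. Hence $(1-n^{-1}\tr A)^{-1}$ and
$g^{(j)}=(1-n^{-1}\tr A^{(j)})^{-1}$ are bounded. They differ by $O(1/n)$, as
$A-A^{(j)}$ is bounded and has rank at most one. By \eqref{rankone}, the same
fact gives
\begin{equation}\label{det}
 |G_{jj}|\,\|A^{(j)}\mathbf x_j\|^2\le Cn .
\end{equation}
Also $\|w^{(j)}\|\le1+C\|Y^*U_1\|$. This has bounded moments of every order, by
Rosenthal's inequality and $E|x_a^\circ|^{2q}\le C_qn^{q-1}$.

Define $\upsilon$ from $A^{(j)}$ and $\mathbf x_j$ as in Lemma~\ref{quad}. Then
\[
 G_{jj}-g^{(j)}=g^{(j)}G_{jj}\upsilon
 =(g^{(j)})^2\upsilon+(g^{(j)})^2G_{jj}\upsilon^2 .
\]
Let $E_{\mathbf x}$ denote integration over $\mathbf x_j$ alone. For unit vectors
$e,e'$ independent of $\mathbf x_j$, Lemma~\ref{quad} yields
\begin{equation}\label{onecol}
 E_{\mathbf x}|G_{jj}-g^{(j)}|^2(1+|e^*\mathbf x_j|^2)\le C\epsilon_n^2,\qquad
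 E_{\mathbf x}G_{jj}(e^*\mathbf x_j)(e'^*\mathbf x_j)
 =g^{(j)}e^*e'+O(\epsilon_n^2).
\end{equation}

\emph{Proof of \eqref{m1}.} Since $|\tr G-\tr G^{(j)}|\le C$, the Efron--Stein
inequality gives $\Var(n^{-1}\tr G)\le C/n$. Together with (F2), this gives
$E_{\rm G}|n^{-1}\tr G-g_n|^2\le C/n$. Averaging \eqref{onecol} over $j$, we get
$E_{\rm G}|(1-n^{-1}\tr A)^{-1}-g_n|^2\le C\epsilon_n^2$.

By \eqref{rankone} and Lemma~\ref{quad}, $\tr A-\tr A^{(j)}$ equals
$n^{-1}g^{(j)}\tr(A^{(j)})^2$ up to an error $O(\epsilon_n)$ in $L^2$. This holds
for either law of the column. Replacing the columns one at a time therefore
changes $n^{-1}\tr A$ by $O(\epsilon_n)$ in $L^2$ in total. So
$E|g^{(j)}-g_n|^2\le C\epsilon_n^2$ for every hybrid. Now \eqref{m1} follows from
\eqref{onecol}, on splitting according to whether $\|w^{(j)}\|\le n^\varepsilon$.

\emph{Proof of \eqref{m2}.} For each entry of $Q$, $e^*r$ and $e^*Ae$, the
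increment in \eqref{rankone} is $n^{-1}G_{jj}$ times a product of two linear
forms in $\mathbf x_j$. Efron--Stein bounds the variances by $C\kappa/n$. By
\eqref{onecol}, replacing one column changes the means by $O(\epsilon_n^2/n)$. In
the Gaussian case $Y^*U_1$ is independent of $U_2^*Y$. Hence $E_{\rm G}r=0$ and
$E_{\rm G}Q=E_{\rm G}(n^{-1}\tr G)I$. This proves \eqref{m2}, and also
$\|Er\|\le C\epsilon_n^2$.

\emph{Proof of \eqref{m3}.} The bound for $b$ is immediate from \eqref{rankone}.
Expand each entry of $r-Er$ as a martingale in the columns, and apply the
Burkholder--Rosenthal inequality. For each entry, the conditional variance term
is at most $C(\kappa/n)^2$. By \eqref{det}, the fourth moments of the differences,
summed over all entries and columns, are at most
$C\sum_jE\|r-r^{(j)}\|_F^4\le C\kappa/n$. This proves \eqref{m3}. Finally,
\eqref{det} gives $\|r-r^{(j)}\|_F\le Cn^{-1/2}\|z_j\|$, which proves the last
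assertion.
\end{proof}

Let $\Omega=Q-g_nS$, and let the subscript $kk$ denote the $k$th diagonal block.
With all functions evaluated at $\zeta_n$, define the $Y$-measurable matrices
\[
 W_{n1}=\frac{\sqrt n\,\Omega_{kk}}{\theta_n'},\qquad
 W_{n2}=\sqrt n\Big(\frac{\theta_n''\Omega_{kk}}{\theta_n'^3}
 -\frac{\Omega_{kk}'}{\theta_n'^2}\Big).
\]

\begin{proposition}\label{trunc}
(i) For $m\le2$, $\sup_\cI\|\partial_\zeta^m(Q-g_nI)\|+\|S-I\|=O_P(\eb)$.

(ii) If $\kappa\le C\tau_n^{2/3}$, then $(W_{n1},W_{n2})\dto(W_1,W_2)$. If in
addition $\sqrt n(S_{kk}-I)\dto\Xi$, the convergence is joint, with $\Xi$
independent of $(W_1,W_2)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{gap} we may work with $Y^\circ$. Part (i) follows from \eqref{m2},
Lemma~\ref{carleman} and $E\|S-I\|^2\le C\epsilon_n^2$.

For (ii), consider first a Gaussian matrix. Let $t_1,\dots,t_n$ be the eigenvalues
of $Y^*\Gamma Y$. Then
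\[
 \Omega=\frac1n\sum_{m=1}^n\Big(\frac1{1-\zeta t_m}-g_n\Big)
 \mathbf g_m\mathbf g_m^* ,
\]
where the $\mathbf g_m\sim\cN(0,I_M)$ are independent of each other and of the
$t_m$. Condition on the $t_m$. By (F2) and Lemma~\ref{carleman}, the conditional
means of $\Omega(\zeta_n)$ and $\Omega'(\zeta_n)$ are $o_P(n^{-1/2})$. Lyapunov's
theorem then gives the limit $(W_1,W_2)$.

We pass to $Y^\circ$ by Lindeberg's replacement of columns. By
Lemma~\ref{carleman}, a given linear functional of $(W_{n1},W_{n2})$ equals
$\mathcal F+o_P(1)$, where
\[
 \mathcal F=\sqrt n\int_{\mathcal C}\tr\big(\mathsf C(\zeta)\Omega(\zeta)\big)
 |d\zeta| .
\]
Here $\mathsf C$ is deterministic and symmetric,
$\mathsf C(\bar\zeta)=\overline{\mathsf C(\zeta)}$, and
$\|\mathsf C\|\le C_\varepsilon n^\varepsilon$. In this proof, $\lesssim$ hides a
factor $C_\varepsilon n^{4\varepsilon}$. Put
$\vartheta=\kappa n^{-1/3}\le Cn^{-2\delta/3}$.

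For any hybrid, \eqref{rankone} gives
$\mathcal F-\mathcal F^{(j)}=n^{-1/2}(P_0+P_1+P_2)$, with the real quantities
\begin{gather*}
 \Pi=\int_{\mathcal C}g_n\big(r^{(j)}\mathsf Cw^{(j)*}
 +U_1\mathsf Cr^{(j)*}\big)|d\zeta|,\qquad
 P_0=\tr\Pi+\sum_{t\ne t'}\Pi_{tt'}x_tx_{t'},\\
 P_1=\sum_t\Pi_{tt}(x_t^2-1),\qquad
 P_2=\int_{\mathcal C}(G_{jj}-g_n)\,z_j^*\mathsf Cz_j\,|d\zeta| .
\end{gather*}
Here $x_t$ are the coordinates of $\mathbf x_j$. Lemma~\ref{quad} gives
$E|P_0|^3\lesssim1$. By \eqref{m2} and \eqref{m3},
$EP_1^2\lesssim\kappa(\epsilon_n^2+\kappa^2/n)\lesssim\vartheta^3$. Split
$P_2=P_{21}+P_{22}$ according to whether $\|z_j\|\le n^{1/3}$ in the integrand.
By \eqref{m1}, Cauchy--Schwarz and $E\|z_j\|^3\le C$,
\[
 EP_{21}^2\lesssim n^{2/3}\epsilon_n^2=\vartheta,\qquad
 E|P_{22}|\lesssim n^{-1/6}\epsilon_n=(\vartheta/n)^{1/2}.
\]
Put $y_0=n^{-1/2}P_0$, $y_1=n^{-1/2}(P_1+P_2)$ and
$\mathfrak m=\min(y_1^2,|y_1|)$. We have shown that
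$nE\mathfrak m\lesssim\vartheta^{1/2}$, $nE|y_0|^3\lesssim n^{-1/2}$ and
$nEy_0^2\lesssim1$. Taylor's formula gives
\begin{align}
 |e^{\ii(y_0+y_1)}-1-\ii(y_0+y_1)+y_0^2/2|
 &\le C(|y_0|^3+\mathfrak m+|y_0|\mathfrak m^{1/2}),\label{tay1}\\
 |e^{\ii(y_0+y_1)}-1-\ii y_0|^2&\le C(|y_0|^3+\mathfrak m).\label{tay2}
\end{align}
The quantity $E_{\mathbf x}y_0^2$ is the same for the two laws of $\mathbf x_j$.
By \eqref{onecol}, so is $E_{\mathbf x}(y_0+y_1)$, up to an $L^1$ error
$\lesssim n^{-1/2}\epsilon_n^2$. By \eqref{tay1}, the two values of
$E_{\mathbf x}e^{\ii(y_0+y_1)}$ therefore differ by $\lesssim\vartheta^{1/4}/n$
in $L^1$.

To obtain independence at the same time, let
$\mathfrak e(\mathbf x)=\exp(\ii n^{-1/2}\mathbf x^*U_{1k}\mathsf C_0
U_{1k}^*\mathbf x)$, with $\mathsf C_0$ fixed, real and symmetric. Take
$\mathsf C_0=0$ if no convergence to $\Xi$ is assumed. The limit $\Xi$ is
infinitely divisible, so $|E\mathfrak e|^n$ has a nonzero limit. Hence
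$\Var\mathfrak e=1-|E\mathfrak e|^2\le C/n$.

Let $\mathsf H$ have zero diagonal and off-diagonal entries
$Ex_tx_{t'}\mathfrak e(\mathbf x)$. Bessel's inequality gives
$\|\mathsf H\|_F^2\le C/n$. Applying \eqref{m2} to the rows of $\mathsf H$, we get
\[
 E\big|E_{\mathbf x}y_0(\mathfrak e-E\mathfrak e)\big|
 =n^{-1/2}E|\tr\Pi\mathsf H|\lesssim\epsilon_n/n .
\]
With \eqref{tay2} and Cauchy--Schwarz, this shows that
$E|E_{\mathbf x}e^{\ii(y_0+y_1)}(\mathfrak e-E\mathfrak e)|
\lesssim\vartheta^{1/4}/n$.

Now consider $E[e^{\ii\mathcal F}\prod_j\mathfrak e(\mathbf x_j)]$. Inside
$\mathcal F$ only, replace the columns one at a time by independent Gaussian
ones. At step $j$ write
$\mathfrak e(\mathbf x_j)=E\mathfrak e+(\mathfrak e(\mathbf x_j)-E\mathfrak e)$.
The two preceding estimates bound the total change by $\lesssim\vartheta^{1/4}$,
which tends to zero for small $\varepsilon$. After the last step the expectation
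factorizes. This proves (ii).
\end{proof}

\subsection{The large entries}

For a matrix function $F$ analytic on $\DD$, let $\bar F$ have entries
$\sup_\cI(|F_{ts}|+|F_{ts}'|)$. Cauchy's formula gives
$\|\bar F\|_F\le C\sup_\DD\|F\|_F$. Thus, on $\mathcal E_n$,
\begin{equation}\label{env}
 \|\bar\Phi\|_F^2\le C,\qquad\|\bar R\|_F^2\le Cn .
\end{equation}

Let $F_1,F_2$ be $Y$-measurable, $\mathbb C^{p+n}$-valued analytic functions whose
norms on $\DD$ are $O_P(1)$. Then
\begin{equation}\label{sparse}
 \sup_\cI\big(\|\cL F_1\|^2+|F_2^*\cL F_1|\big)=O_P(N/n).
\end{equation}
Indeed, when the large entries lie in distinct rows and columns, the left side is
at most $C\sum_a\chi_a(1+s_a^2)\sum_{m=1}^2(\bar F_{m,i}^2+\bar F_{m,p+j}^2)$. Now
use \eqref{rare}. In particular, $\tilde S-S=O_P(N/n)=o_P(n^{-1/2})$.

For $a=(i,j)$, define
\begin{gather*}
 \varphi_a=\begin{pmatrix}w_i\\b_j\end{pmatrix},\qquad
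 \mathsf D_a=\diag(A_{ii},G_{jj}),\qquad \Delta_a=1-s_a^2A_{ii}G_{jj},\\
 \mathsf K_a=\frac1{\Delta_a}
 \begin{pmatrix}s_a^2G_{jj}&s_a\\s_a&s_a^2A_{ii}\end{pmatrix},\qquad
 \Theta_a=\chi_a(\mathsf K_a\varphi_a)^*\mathsf D_a'(\mathsf K_a\varphi_a).
\end{gather*}
Fix a $Y$-measurable point $\hat\zeta\in\cI$, and put
$q_a=\chi_a(1+s_a^2)/|\Delta_a(\hat\zeta)|$. A large $q_a$ means that the outlier
created at the site $a$ is close to $1/\hat\zeta$.

\begin{lemma}\label{anti}
There is a constant $t_0$ such that, on $\mathcal E_n$,
\begin{equation}\label{qtail}
 P(q_a>t\mid Y)\le\frac{C\mu_n}{n^2t}\qquad(t_0\le t\le t_n)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] Condition \eqref{window} holds, $t_n=n^{1/4}$, and $\mu_n$ is a suitable
sequence with $n^{1/4}/\log n\le\mu_n=o(n^{1/4})$.
\item[(ii)] The law of $x$ is as in Theorem~\ref{levy}, $t_n=\infty$, and
$\mu_n=n^{2-\alpha/2}$.
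\end{enumerate}
\end{lemma}

\begin{proof}
We have $|A_{ii}G_{jj}|\le C$. If $t_0$ is large, $q_a>t\ge t_0$ forces
$|s_a|\ge c_0>0$ and $|s_a^{-2}-A_{ii}G_{jj}|\le C/t$. Consider a shell
$\varsigma\le|s_a|<2\varsigma$, where $\varsigma=2^mc_0$. In this shell,
$x_a^{\rm l}=\sqrt ns_a+x_a^{\rm s}$ is confined to two $Y$-measurable intervals.
They have length at most $C\sqrt n\varsigma^3/t$ and lie in
$\{\varsigma\sqrt n/2\le|x|\le3\varsigma\sqrt n\}$.

In case (i), cover the intervals by windows. Their probability under the law of
$x$ is at most $o(1)\,n^{-2}\varsigma^{-4}(1+n^{1/4}\varsigma^{5/2}/t)$,
uniformly in $\varsigma$ and $t$. In case (ii) it is at most
$Cn^{-\alpha/2}\varsigma^{2-\alpha}/t$. Sum over $m\ge0$.
\end{proof}

Put $N_1=N\log n$. In case (i), where $N=n^{7/20}$, we have
\begin{equation}\label{scales}
 \mu_n\le N,\qquad N_1=o(\mu_n^2),\qquad N_1^2=o(\mu_n\sqrt n).
\end{equation}
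In case (ii), $N/\mu_n=n^{(\alpha-\beta)/2+\beta\delta}$. We take $\beta<\alpha$
close to $\alpha$ and $\delta$ small. Since $\alpha>3$, \eqref{scales} then holds
as well.

\begin{proposition}\label{resonance}
In either case of Lemma~\ref{anti}, let $h_n\mu_n\to0$. With probability tending
to one, $\tilde G$ exists on $\{\zeta\in\cI:|\zeta-\hat\zeta|\le h_n\}$. Uniformly
on this set,
\[
 \tilde Q-Q=O_P(N_1/n),\qquad
 \tilde Q'-Q'=\sum_a\Theta_a(\hat\zeta)+o_P(\mu_n^2/n)=O_P(\mu_n^2/n).
\]
\end{proposition}

\begin{proof}
We work on $\mathcal E_n$. By \eqref{qtail}, $\max_aq_a=O_P(\mu_n)$. For fixed
$K_0$, integration of \eqref{qtail} together with \eqref{rare} gives
\begin{equation}\label{qmom}
 E[q_a;\,q_a\le K_0\mu_n\mid Y]\le CN_1/n^2,\qquad
 E[q_a^2;\,q_a\le K_0\mu_n\mid Y]\le CK_0\mu_n^2/n^2 .
\end{equation}

Let $J$ have as columns the coordinate vectors of indices $i$ and $p+j$, one pair
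for each site with $\chi_a=1$. Direct sums below run over these sites. Then
$\cL=J\mathsf SJ^*$, where
$\mathsf S=\bigoplus s_a\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$.
Put
\[
 \varphi=J^*\Phi,\quad\mathsf D=\bigoplus\mathsf D_a,\quad
 \mathsf E=J^*RJ-\mathsf D,\quad
 \mathsf K=\bigoplus\mathsf K_a=(I-\mathsf S\mathsf D)^{-1}\mathsf S,\quad
 \mathsf q=\bigoplus q_aI_2 .
\]
The $q_a$ are independent given $Y$, and each coordinate belongs to at most $Cn$
sites. Hence \eqref{env} and \eqref{qmom} imply
\begin{equation}\label{weighted}
 \|\mathsf q^{1/2}\bar\varphi\|_F^2=O_P\Big(\frac{N_1}n\Big),\quad
 \|\mathsf q\bar\varphi\|_F^2=O_P\Big(\frac{\mu_n^2}n\Big),\quad
 \|\mathsf q^{1/2}\bar{\mathsf E}\mathsf q^{1/2}\|_F^2
 =O_P\Big(\frac{N_1^2}n\Big)=o_P(1).
\end{equation}
In the last bound, pairs of distinct sites contribute
$O_P((N_1/n^2)^2n^2\|\bar R\|_F^2)$. Single sites contribute
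$O_P(\mu_n^2n^{-2}\|\bar R\|_F^2)$.

If $\chi_a=1$ and $|\zeta-\hat\zeta|\le h_n$, then
$|\Delta_a(\zeta)/\Delta_a(\hat\zeta)-1|\le Cq_ah_n=o_P(1)$, uniformly in $a$. So
$\|\mathsf K_a(\zeta)\|\le Cq_a$. By \eqref{weighted},
$\mathsf q^{-1/2}\mathsf K\mathsf E\mathsf q^{1/2}$ has norm $o_P(1)$. Therefore
$I-\mathsf S(\mathsf D+\mathsf E)=(I-\mathsf S\mathsf D)(I-\mathsf K\mathsf E)$ is
invertible, and $\tilde G$ exists.

Put $\mathsf p=(I-\mathsf S(\mathsf D+\mathsf E))^{-1}\mathsf S\varphi$, so that
$\mathsf p=\mathsf K\varphi+\mathsf K\mathsf E\mathsf p$. By \eqref{dyson} and
differentiation,
\[
 \tilde Q-Q=\varphi^*\mathsf p,\qquad
 \tilde Q'-Q'=\varphi'^*\mathsf p+\mathsf p^*\varphi'
 +\mathsf p^*\mathsf E'\mathsf p+\mathsf p^*\mathsf D'\mathsf p .
\]
From \eqref{weighted} we get $\|\mathsf q^{-1/2}\mathsf p\|^2=O_P(N_1/n)$. So
every term on the right, except the last, is $O_P(N_1/n)$. Moreover
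$\|\mathsf K\varphi\|=O_P(\mu_n/\sqrt n)$, and by \eqref{scales},
\[
 \|\mathsf K\mathsf E\mathsf p\|\le C\|\mathsf q\|^{1/2}\,
 \|\mathsf q^{1/2}\mathsf E\mathsf q^{1/2}\|\,\|\mathsf q^{-1/2}\mathsf p\|
 =O_P(N_1^2/n)=o_P(\mu_n/\sqrt n).
\]
Thus $\mathsf p^*\mathsf D'\mathsf p=\sum_a\Theta_a(\zeta)+o_P(\mu_n^2/n)$, and
the sum is $O_P(\mu_n^2/n)$. Finally,
$\mathsf K_a'=\mathsf K_a\mathsf D_a'\mathsf K_a$, and $q_a\ge1/C$ when
$\chi_a=1$. Hence $\|\Theta_a'\|\le Cq_a^3\|\bar\varphi_a\|_F^2$. Replacing
$\zeta$ by $\hat\zeta$ therefore costs $O_P(h_n\mu_n\cdot\mu_n^2/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $l=\psi_{nk}(1+\lambda)$ and $\zeta=1/l=\zeta_n/(1+\lambda)$. In this
subsection, $g_n$, $\theta_n$ and their derivatives are taken at $\zeta_n$ unless
another argument is shown. Both $g_n$ and
$\theta_n'=\int(1-\zeta_nt)^{-2}d\underline F_n$ are bounded away from zero. We
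first record two Taylor expansions, valid as $\lambda,\varrho\to0$:
\begin{gather}
 g_n(\zeta)-(1+\lambda)g_n=-\theta_n'\lambda+O(\lambda^2),\label{exp1}\\
 d_k^2\Big(\frac1{1+d_k^2\zeta^2(g_n'(\zeta)+\varrho)}-\nu_{nk}\Big)
 =\frac{\theta_n''\lambda-\varrho}{\theta_n'^2}+O(\lambda^2+\varrho^2).
 \label{exp2}
\end{gather}
For \eqref{exp2}, use $d_k^2\zeta=1/((1+\lambda)g_n)$ and
$\theta_n''=2g_n'+\zeta_ng_n''$ to get
\[
 d_k^4\zeta^2(g_n'(\zeta)+\varrho)
 =g_n^{-2}(g_n'-\theta_n''\lambda+\varrho)+O(\lambda^2+\varrho^2).
\]
Then note that $(1+d_k^{-2}g_n'/g_n^2)^{-1}=g_n/\theta_n'=\nu_{nk}$. The constants
are uniform even when $d_k\to\infty$.

Apply Proposition~\ref{resonance} with $\hat\zeta=\zeta_n$ and $h_n=Cn^{-1/4}$.
For $|\lambda|\le n^{-1/4}$, both $\tilde Q-Q$ and $\tilde Q'-Q'$ are
$o_P(n^{-1/2})$. Put $\mathsf A_0=Q(\zeta_n)-g_nI$ and
$\mathsf A_1=Q'(\zeta_n)-g_n'I$. By Proposition~\ref{trunc}(i), these matrices
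are $O_P(\eb)$, and uniformly in $\lambda$,
\begin{equation}\label{frozen}
 \tilde Q(\zeta)=g_n(\zeta)I+\mathsf A_0+o_P(n^{-1/2}),\qquad
 \tilde Q'(\zeta)=g_n'(\zeta)I+\mathsf A_1+o_P(n^{-1/2}).
\end{equation}

The eigenspace of $B$ at $l$ corresponds to the kernel of
\[
 \mathsf M(\lambda)=\tilde Q(\zeta)-(1+\lambda)g_nd_k^2D_1^{-2}.
\]
This symmetric matrix is strictly decreasing in $\lambda$, because
$\tilde Q'\ge0$. Up to an error $O_P(\eb)$ it is diagonal, with $k$th block given
by \eqref{exp1}. For $k'\ne k$, the $k'$th block has a fixed sign and modulus at
least $c_0\max(1,d_k^2/d_{k'}^2)$. By Weyl's inequality, exactly $m_k$ eigenvalues
of $\mathsf M$ cross zero on $|\lambda|\le n^{-1/4}$, and they do so at
$\lambda=O_P(\eb)$. This proves the count.

Let $\eta$ be a unit kernel vector, corresponding to the eigenvector $f$. The
$k'$th block of $\mathsf M\eta=0$ gives
$\|\eta_{k'}\|=O_P(\eb)/\max(1,d_k^2/d_{k'}^2)$. Hence
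$d_k^2\|D_1^{-1}\eta\|^2=1+O_P(\eb^2)$ and
$\|V_1^*f\|^2-\|V_{1k}^*f\|^2=O_P(\eb^2)=o_P(n^{-1/2})$.

Put $\mathbf o=\eta_k/\|\eta_k\|$. The $k$th block of $\mathsf M\eta=0$, together
with \eqref{eig} and \eqref{frozen}, gives
\begin{gather*}
 (\mathsf A_0)_{kk}\mathbf o=\theta_n'\lambda\mathbf o+o_P(n^{-1/2}),\\
 \frac{\|V_2^*f\|^2}{\|V_1^*f\|^2}=d_k^2\zeta^2
 \big(g_n'(\zeta)+\mathbf o^*(\mathsf A_1)_{kk}\mathbf o+o_P(n^{-1/2})\big).
\end{gather*}
Substitute $\mathsf A_0=g_n(S-I)+\Omega$ and $\mathsf A_1=g_n'(S-I)+\Omega'$. We
have $\Xi_n=\sqrt n(\tilde S_{kk}-I)=\sqrt n(S_{kk}-I)+o_P(1)$, and
\[
 a_{n1}=g_n/\theta_n',\qquad
 a_{n2}=g_n\theta_n''/\theta_n'^3-g_n'/\theta_n'^2 .
\]
Now \eqref{exp2} yields the two relations in (a). For $i\ne i'$, the
orthogonality of $f_i$ and $f_{i'}$ and \eqref{eig} give
$(1+d_k^2\zeta_n^2g_n')\,\mathbf o_i^*\mathbf o_{i'}=O_P(\eb)$. Orthonormalizing
the $\mathbf o_i$ thus changes the relations by $O_P(\sqrt n\eb^2)=o_P(1)$. Since
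$\beta=10/3$, Proposition~\ref{trunc}(ii) applies, and (a) is proved.

For (b), summing over $i$ gives
$\sum_i\omega_i=a_{n2}\tr\Xi_n+\tr W_{n2}+o_P(1)$. Regard $\nu_n(y)$ as a function
of $1/y$. Its derivative at $d_k^{-2}$ is $-a_{n2}$, and its second derivative is
bounded nearby. Since $\hat d^2/d_k^2-1=O_P(\eb)$,
\begin{equation}\label{plug}
 \sqrt n\,d_k^2(\nu_n(\hat d^2)-\nu_{nk})=a_{n2}\tr\Xi_n/m_k+o_P(1).
\end{equation}
The statistic in (b) therefore equals $\tr W_{n2}/m_k+o_P(1)$, which proves (b).

Part (c) follows from (a), Proposition~\ref{trunc}(ii) and the continuity of
simple eigenprojections. If $d_*<\infty$, then $v_{11}>0$. So $W_1$ has a density
on the symmetric matrices, and $a_1\Xi+W_1$ has simple spectrum almost surely.
\qed

\subsection{Two lemmas for Model J}

In Model J, $\Gamma=I-uu^*$. At $\zeta_*$ we have $g=1+c\rho$ and
$\theta'=g/\nu$. Shrink $\DD$ so that $|\zeta|(1+\sqrt c)^2<1$ on it. Then
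$\operatorname{Re}g_n\ge1/2$ on $\DD$. By Lemma~\ref{gap}, with probability
tending to one all resolvents stay bounded when rows or columns of $Y^\circ$ are
removed. Put $\mathsf a_n=n(1-1/g_n)/(p-1)$. The Mar\v cenko--Pastur equation
becomes $\mathsf a_ng_n=\theta_n/(1-\theta_n)$. In particular
\begin{equation}\label{ag}
 (\mathsf a_ng_n)(\zeta_n)=\rho,\qquad
 (\log\mathsf a_ng_n)'(\zeta_n)\to d^4\rho\theta',\qquad
 \zeta_*^2g'=c\rho^2\theta'/g^2 .
\end{equation}
Let $\xi_a^\pm=\sqrt n\,(w_i/\sqrt\rho\pm b_j/g)$, evaluated at $\zeta_n$.

\begin{lemma}\label{typical}
In Model J the following hold.
\begin{enumerate}
\item[(i)] Let $(i,j)$ be a uniformly chosen site, independent of $Y$. Then
$A_{ii}-\mathsf a_n$, $G_{jj}-g_n$ and their first derivatives are $O_P(\eb)$,
uniformly on $\cI$.
\item[(ii)] Consider a subsequence along which $\sqrt nu_{\mathbf i}$ and
$u^*\mathbf x$ converge in law, and let $\xi_n^\pm\dto\xi^\pm$. Then the empirical
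distribution of $\xi_a^\pm$ over all sites converges weakly, in probability, to
the law of $\xi^\pm$.
\item[(iii)] The spectral measure of $B$ at $v$ converges weakly, in probability,
to a probability measure whose only atom in $(0,\infty)$ is at $\psi(d^2)$ and
has mass $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii) we may work with $Y^\circ$, which we denote by $Y$.

(i) By rotational invariance, $E_{\rm G}A=(p-1)^{-1}E_{\rm G}(\tr A)\,\Gamma$.
Also $\Gamma_{ii}=1-O_P(1/n)$. Apply \eqref{m1}, \eqref{m2} and
Lemma~\ref{carleman}.

(ii) Take $\zeta=\zeta_n$. We have $\|r\|^2=\zeta^2Q'\pto\zeta_*^2g'$ and
$\|b\|^2=Q+\zeta Q'\pto\theta'$. By \eqref{m3} and Lemma~\ref{carleman},
$\|r\|_\infty+\|b\|_\infty\pto0$.

Let $\mathcal J$ be a uniformly chosen pair of columns, forming the $p\times2$
matrix $Y_{\mathcal J}$. As in \eqref{rankone},
\[
 (I_2-Y_{\mathcal J}^*A^{(\mathcal J)}Y_{\mathcal J})b_{\mathcal J}
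 =Y_{\mathcal J}^*(u+r^{(\mathcal J)}),\qquad
 r-r^{(\mathcal J)}=A^{(\mathcal J)}Y_{\mathcal J}b_{\mathcal J}.
\]
The $2\times2$ matrix tends to $g^{-1}I_2$, by (i) and Lemma~\ref{quad}. Also
$\|r-r^{(\mathcal J)}\|\pto0$. The vector $r^{(\mathcal J)}$ is independent of
$Y_{\mathcal J}$ and orthogonal to $u$. On the coordinates with
$u_t^2>\|r^{(\mathcal J)}\|_\infty$, its squared norm is at most
$\|r^{(\mathcal J)}\|_\infty\pto0$. On the other coordinates, Lyapunov's theorem
applies jointly to the linear forms defined by $u$ and $r^{(\mathcal J)}$, and
these forms are asymptotically uncorrelated. So the two coordinates of
$\sqrt nb_{\mathcal J}/g$ are asymptotically independent copies of
$u^*\mathbf x+(\zeta_*^2g')^{1/2}Z$.

Next let $\mathcal K$ be a uniformly chosen pair of rows, forming the $2\times n$
matrix $Y_{\mathcal K}$. Let $\check Y$ be $Y$ with these rows set to zero. Put
$\check G=(I-\zeta\check Y^*\check Y)^{-1}$ and $\check b=\check G\check Y^*u$.
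From $w=(1-\zeta Q)u+\zeta Yb$ and $b=Y^*w$ we obtain
\[
 b=(1-\zeta Q)\check b+\check GY_{\mathcal K}^*w_{\mathcal K},\qquad
 (I_2-\zeta Y_{\mathcal K}\check GY_{\mathcal K}^*)w_{\mathcal K}
 =(1-\zeta Q)(u_{\mathcal K}+\zeta Y_{\mathcal K}\check b).
\]
The difference $\check G-G$ has bounded rank. So the $2\times2$ matrix tends to
$(1-d^{-2})I_2$, while $1-\zeta Q\pto1-d^{-2}$. It follows that
$\|b-(1-d^{-2})\check b\|\pto0$. The vector $\check b$ is independent of
$Y_{\mathcal K}$. By Lyapunov's theorem, the two coordinates of
$\sqrt nw_{\mathcal K}$ are asymptotically independent copies of
$\sqrt nu_{\mathbf i}+(\rho^2\theta'/g^2)^{1/2}Z$.

By a second moment computation, these statements about pairs imply convergence of
the empirical distributions of $\sqrt nw_i$ and of $\sqrt nb_j$. The empirical
distribution over sites is their product. By \eqref{ag}, the Gaussian variances
in $\xi_a^\pm$ add up to $\rho(1+c\rho)\theta'/g^2=\rho/\nu$, as required.

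(iii) For nonreal $\zeta$, the Schur complement formula gives
$v^*(I-\zeta B)^{-1}v=(1-d^2\zeta\tilde Q)^{-1}$. We have
$\|\tilde\Phi\|\le C(1+\|\tilde Y^*u\|)=O_P(1)$. So \eqref{sparse}, applied to the
constant function $\Phi(\zeta)$, gives $\tilde Q-Q=\Phi^*\cL\tilde\Phi\pto0$. By
\eqref{m2}, the transform converges to $(1-d^2\theta(\zeta))^{-1}$. An atom of the
limit at $t>0$ forces $\theta(\zeta)\to d^{-2}$ as $\zeta\to1/t$ nontangentially.
Then $t=\psi(d^2)$, by the Mar\v cenko--Pastur equation. The mass there is
$1/(d^2\zeta_*\theta')=\nu$.
\end{proof}

Part (iii) has two consequences. First, if $l\pto\psi(d^2)$ is a simple eigenvalue
whose unit eigenvector satisfies $\langle v,f\rangle^2\pto\nu$, then $f$ attains
$\cO_n$ with probability tending to one. Second, if $\cO_n\pto\nu$, then the
eigenvalue attaining $\cO_n$ tends to $\psi(d^2)$.

\begin{lemma}\label{master}
In Model J, let $(l,f)$ be an eigenpair with $\|f\|=1$ and
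$\zeta=1/l\pto\zeta_*$. Define $\varrho_0,\varrho_1$ by
\[
 Q(\zeta)+\varrho_0=\frac1{d^2\zeta},\qquad
 \frac{\|V_2^*f\|^2}{\langle v,f\rangle^2}=d^2\zeta^2(Q'(\zeta)+\varrho_1),
\]
and suppose that both are $o_P(1)$. Then $|\zeta-\zeta_n|=O_P(\eb+|\varrho_0|)$,
and
\[
 d^2\big(\langle v,f\rangle^2-\nu_n(v^*Bv)\big)
 =\frac{W_{n2}}{\sqrt n}-\frac{1+o_P(1)}{\theta'^2}\varrho_1
 +O_P(|\varrho_0|)+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_n/(1+\lambda)$. By \eqref{exp1} and
Proposition~\ref{trunc}(i), the first equation gives
$\lambda=O_P(\eb+|\varrho_0|)$. It then gives
$\theta_n'\lambda=\mathsf A_0+O_P(\eb^2+|\varrho_0|)$. Apply \eqref{exp2} with
$\varrho=\mathsf A_1+\varrho_1+O_P(\eb|\lambda|)$. Then subtract \eqref{plug},
whose proof used only $\tilde S-I=O_P(\eb)$.
\end{proof}

\subsection{Proof of Theorem \ref{iff}}

Sufficiency follows from Theorem~\ref{main}(b) and Lemma~\ref{typical}(iii).
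Conversely, assume \eqref{clt}, and let $(l,f)$ attain $\cO_n$. Then
$\cO_n\pto\nu$, so $\zeta=1/l\pto\zeta_*$. Scale the corresponding solution of
\eqref{system} so that $\eta=1$, and put $\Upsilon=\Psi-\Phi(\zeta)$. We have
$\|\Psi_1\|^2\le1/\cO_n$ and $\|\Psi_2\|^2=l/(d^2\cO_n)$, so
$\|\Upsilon\|=O_P(1)$.

\emph{Step 1: the CLT forces $\|\Upsilon\|=o_P(n^{-1/4})$.} Put
$\iota_n=\sqrt{N/n}=o(n^{-1/4})$. For $F$ as in \eqref{sparse},
\begin{equation}\label{test}
 F(\zeta)^*\cL\Psi=O_P(\iota_n^2+\iota_n\|\Upsilon\|).
\end{equation}
Subtracting the systems for $\Psi$ and $\Phi$ gives
\[
 \Upsilon_1=\zeta\Gamma(\tilde Y\Upsilon_2+Lb),\qquad
 \Upsilon_2=\tilde Y^*\Upsilon_1+L^*w .
\]
Since $\Gamma$ is a projection, it follows that
$\|\Upsilon_1\|^2-\zeta\|\Upsilon_2\|^2
=\zeta(\Upsilon_1^*Lb-\Upsilon_2^*L^*w)$. By \eqref{sparse},
$\|\Upsilon\|\le C\|\Upsilon_1\|+O_P(\iota_n)$. The right side of \eqref{test} is
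therefore $o_P(n^{-1/2}+\|\Upsilon_1\|^2)$.

We have $\|V_2^*f\|^2/\langle v,f\rangle^2=d^2\|r+\Upsilon_1\|^2$ and
$\|r\|^2=\zeta^2Q'$. By \eqref{dyson} and \eqref{eig0}, the quantities in
Lemma~\ref{master} are
\[
 \varrho_0=\Phi^*\cL\Psi,\qquad
 \zeta^2\varrho_1=\|\Upsilon_1\|^2+2(r^*,0)R\cL\Psi .
\]
Here $\varrho_0\pto0$ by \eqref{test}, and $\varrho_1\pto0$ because
$\cO_n\pto\nu$. The lemma gives
\[
 \sqrt n\,d^2\big(\cO_n-\nu_n(v^*Bv)\big)=W_{n2}-P_n+o_P(1),\qquad
 P_n=\frac{1+o_P(1)}{\zeta_*^2\theta'^2}\sqrt n\,\|\Upsilon_1\|^2 ,
\]
where we may take $P_n\ge0$. By \eqref{clt} and Proposition~\ref{trunc}(ii),
$W_{n2}$ and $W_{n2}-P_n$ have the same limit law. So the nonnegative variable
$\arctan W_{n2}-\arctan(W_{n2}-P_n)$ has mean tending to zero. As $W_{n2}$ is
tight, $P_n\pto0$. We conclude that
\begin{equation}\label{rigid}
 \|\Upsilon\|+|\zeta-\zeta_n|=o_P(n^{-1/4}).
\end{equation}

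\emph{Step 2: planting a resonant entry.} Suppose that \eqref{window} fails. Then
there are a fixed sign $\pm$, a constant $c_0>0$ and a sequence $\tau\to\infty$
such that $\mathcal W=\pm(\tau,\tau+\sqrt\tau]$ has probability at least
$c_0\tau^{-4}$. Restrict to $n=\lfloor\rho\tau^2\rfloor$, and to a further
subsequence as in Lemma~\ref{typical}(ii). The number $N_{\mathcal W}$ of entries
of $X$ in $\mathcal W$ is binomial, with mean bounded away from zero.

Define a law $P^\sharp$ by choosing a uniform site $a=(i,j)$ and then
conditioning on $x_a\in\mathcal W$. If $a$ is forgotten, $P^\sharp$ has density
$N_{\mathcal W}/EN_{\mathcal W}$ with respect to $P$. This density is bounded in
$L^2$, so \eqref{rigid} holds under $P^\sharp$ too. From now on all probabilities
refer to $P^\sharp$.

The conditioning concerns only $(\chi_a,x_a^{\rm l})$. So $Y$ keeps its law and is
independent of $a$, and the other sites are unaffected. Moreover
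$s_a=\pm\rho^{-1/2}+O_P(n^{-1/4})$.

Let $\cL_0$ be $\cL$ with the site $a$ removed. Given $a$, the bounds
\eqref{sparse} and \eqref{test} hold for $\cL_0$. Apply them to the columns $i$
and $p+j$ of $R$. By \eqref{rigid}, these two coordinates of $R\cL_0\Psi$ are
$o_P(n^{-1/2})$.

By \eqref{env}, $\bar\varphi_a$ and $\bar R_{i,p+j}$ are $O_P(n^{-1/2})$. Hence
$\varphi_a(\zeta)=\varphi_a(\zeta_n)+o_P(n^{-1/2})$, and by \eqref{rigid} both
$\Psi_{1,i}$ and $\Psi_{2,j}$ are $o_P(n^{-1/4})$. By Lemma~\ref{typical}(i),
$A_{ii}(\zeta)$ and $G_{jj}(\zeta)$ are within $o_P(n^{-1/4})$ of
$\mathsf a_n(\zeta_n)$ and $g_n(\zeta_n)$. The coordinates $i$ and $p+j$ of
\eqref{dyson} therefore read
\begin{align*}
 \Psi_{1,i}&=w_i\pm\rho^{-1/2}\mathsf a_n\Psi_{2,j}+o_P(n^{-1/2}),\\
 \Psi_{2,j}&=b_j\pm\rho^{-1/2}g_n\Psi_{1,i}+o_P(n^{-1/2}),
\end{align*}
with $w,b,\mathsf a_n,g_n$ evaluated at $\zeta_n$. Multiply the first equation by
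$\rho^{-1/2}$, multiply the second by $\pm1/g_n$, and add. Since
$\mathsf a_ng_n=\rho$, all terms in $\Psi$ cancel. We obtain $\xi_a^\pm\pto0$.
This contradicts Lemma~\ref{typical}(ii), because $\xi^\pm$ has an independent
Gaussian component and so has no atom. \qed

\subsection{Proof of Theorem \ref{levy}}

It suffices to argue along subsequences as in Lemma~\ref{typical}(ii). Recall that
$\mu_n=n^{2-\alpha/2}$, so $\mu_n^2/n=n^{3-\alpha}$.

By Proposition~\ref{trunc}(i), with probability tending to one
$\zeta Q(\zeta)=d^{-2}$ has a unique root $\hat\zeta\in\cI$. It satisfies
$\hat\zeta=\zeta_n+O_P(\eb)$, and $(\zeta Q)'$ is bounded below on $\cI$. Apply
Proposition~\ref{resonance} with $h_n=n^{-1/2}$. As $\tilde Q-Q=o_P(n^{-1/2})$,
the equation $\zeta\tilde Q(\zeta)=d^{-2}$ has a root within $h_n$ of $\hat\zeta$.
This root gives a simple eigenvalue of $B$. By \eqref{eig}, Lemma~\ref{master}
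applies with $\varrho_0=\tilde Q-Q$ and $\varrho_1=\tilde Q'-Q'$. By
Lemma~\ref{typical}(iii), the eigenvector attains $\cO_n$. Hence
\begin{equation}\label{dec}
 n^{\alpha-3}\big(\cO_n-\nu_n(v^*Bv)\big)
 =\frac{n^{\alpha-7/2}W_{n2}}{d^2}-\sum_a\mathcal S_a+o_P(1),\qquad
 \mathcal S_a=\frac{n\,\Theta_a(\hat\zeta)}{\mu_n^2d^2\theta'^2}.
\end{equation}

Here $\kappa\le C\tau_n^{4-\alpha}$. If $\alpha\ge10/3$,
Proposition~\ref{trunc}(ii) gives $W_{n2}/d^2\dto\sigma Z_1$. If $\alpha<10/3$,
then $n^{-1/2}W_{n2}=O_P(\eb)$, and
$\eb\le Cn^{\delta/4+1/2-\alpha/4}=o(n^{3-\alpha})$ for small $\delta$. So the
first term in \eqref{dec} tends to $\sigma Z_1$ when $\alpha=7/2$, and to zero
otherwise. This term is $Y$-measurable. It therefore remains to prove that, for
every $t>0$,
\begin{equation}\label{laplace}
 E\Big[\exp\Big(-t\sum_a\mathcal S_a\Big)\Bigm|Y\Big]
 \pto e^{-\sqrt{2\Lambda t}} .
\end{equation}

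Given $Y$, the $\mathcal S_a$ are independent. They are nonnegative, since $A'$
and $G'$ are positive semidefinite. The left side of \eqref{laplace} equals
$\prod_a(1-\pi_a)$, where $\pi_a=E[1-e^{-t\mathcal S_a}\mid Y]\le CN/n^2$. So we
need the limit of $\sum_a\pi_a$.

Put $y_a=\sqrt n\|\varphi_a(\hat\zeta)\|$. On $\mathcal E_n$ we have
$\sum_ay_a^2\le Cn^2$ and $\mathcal S_a\le C(q_ay_a/\mu_n)^2$. Integrating
\eqref{qtail} and using $N=o(\mu_n^2)$ gives, for $\varepsilon>0$,
\begin{equation}\label{dom}
 n^2\pi_a\le C(y_a+o(1)y_a^2),\qquad
 n^2E[\mathcal S_a;\,q_a\le\varepsilon\mu_n\mid Y]\le C(\varepsilon+o(1))y_a^2 .
\end{equation}
Thus any set of $o(n^2)$ sites contributes $o(1)$ to $\sum_a\pi_a$, and the sites
with $y_a>K_0$ contribute at most $C/K_0+o(1)$. Note also that
$\|\Phi(\hat\zeta)-\Phi(\zeta_n)\|\pto0$. By Lemma~\ref{typical}(i), we may
therefore restrict to sites with the following three properties:
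\begin{itemize}
\item $y_a\le K_0$;
\item $\sqrt n\,\|\varphi_a(\hat\zeta)-\varphi_a(\zeta_n)\|=o(1)$;
\item $A_{ii}$, $G_{jj}$ and their derivatives at $\hat\zeta$ are within $o(1)$ of
their limits.
\end{itemize}

At such a site, $q_a>\varepsilon\mu_n$ forces $s_a$ to lie within $O(1/\mu_n)$ of
one of the two points $\pm(A_{ii}G_{jj})^{-1/2}=\pm\rho^{-1/2}+o(1)$. At these
points,
\[
 \Delta_a\mathsf K_a\varphi_a=
 \Big(\frac{w_i}{\sqrt{A_{ii}}}\pm\frac{b_j}{\sqrt{G_{jj}}}\Big)
 \begin{pmatrix}A_{ii}^{-1/2}\\ \pm G_{jj}^{-1/2}\end{pmatrix}.
\]
By \eqref{ag}, on the event $q_a>\varepsilon\mu_n$ we get
\[
 \mathcal S_a=\frac{\nu d^2\rho\,(\xi_a^\pm)^2+o(1)}{(\mu_n\Delta_a)^2}.
\]
Near each of the two points, change variables from $x_a^{\rm l}$ to
$y=\mu_n\Delta_a$. Since $x_a^{\rm s}=o(\sqrt n)$,
\[
 h(x)\,dx=(1+o(1))\,\frac{h_0\rho^{\alpha/2}}{2n^2}\,dy .
\]
We have $\int_{\mathbb R}(1-e^{-s/y^2})\,dy=2\sqrt{\pi s}$. Let $n\to\infty$ and
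then $\varepsilon\to0$, using \eqref{dom}. Uniformly over the retained sites,
\[
 n^2\pi_a=h_0\rho^{\alpha/2}\sqrt{\pi t\nu d^2\rho}\;
 \big(|\xi_a^+|+|\xi_a^-|\big)+o(1).
\]
Now sum over sites and let $K_0\to\infty$. The empirical second moments of
$\xi_a^\pm$ are bounded, and so are the second moments of $\xi_n^\pm$. Hence
Lemma~\ref{typical}(ii) gives
\[
 \sum_a\pi_a\pto ch_0\rho^{\alpha/2}\sqrt{\pi t\nu d^2\rho}\;
 \big(E|\xi^+|+E|\xi^-|\big)=\sqrt{2\Lambda t}.
\]
This proves \eqref{laplace}. \qed

\section{Conclusion}\label{conclusion}

The CLT for a spiked eigenvector tolerates many entries of order $\sqrt n$. For a
bounded spike, what matters is whether one of them creates an outlier within
distance $n^{-1/4}$ of the spiked eigenvalue. This leads to condition
\eqref{window}, to the critical tail index $7/2$, and to a L\'evy law below that
index. We have proved sufficiency for the generalized spiked model. We have proved
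necessity and the L\'evy law only in Model J, the former under
$E|x|^{10/3}<\infty$. Their extension to a general bulk and the range $\alpha\le3$
are not treated here.

\end{document}
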